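# Eigenspace stability without perturbation series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allez and Bouchaud computed, to second order in $\epsilon$, the overlap distance between $P$ eigenvectors of a real symmetric matrix $\mathbf H_0$ and $Q\ge P$ eigenvectors of $\mathbf H_0+\epsilon\mathbf V$ whose labels include those of the former. We give a short proof of their formula that expands neither eigenvectors nor spectral projectors. It has an explicit remainder for small $\epsilon$, and its only spectral assumption is that the larger set of labels does not split a degenerate level of $\mathbf H_0$. We also recover their formulas for the Gaussian Orthogonal Ensemble (fixed positive margin, in probability, as $N\to\infty$ and $\epsilon\to0$) and for Gaussian sample covariance matrices (fixed dimension, positive definite covariance with a gap after the $Q$th eigenvalue).

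---

A small perturbation moves the eigenvalues of a symmetric matrix very little, but it can completely mix eigenvectors whose eigenvalues are close. Often this mixing is harmless. A driven quantum system exchanges little energy when it hops between neighbouring levels. A portfolio hedged against the leading modes of a covariance matrix remains hedged when these modes rotate among themselves. In both cases, what matters is how much of an eigenspace leaks out of a prescribed spectral window.

Allez and Bouchaud [1,2] measure this leak as follows. Let $\mathbf H_0$ and $\mathbf H_1=\mathbf H_0+\epsilon\mathbf V$, with $\epsilon>0$, be real symmetric $N\times N$ matrices. Call their eigenvalues $\lambda_i$ and $\mu_j$, in decreasing order, and their orthonormal eigenvectors $|\phi_i\rangle$ and $|\psi_j\rangle$. Take two sets of labels $I\subset J$, of sizes $1\le P\le Q<N$. In [1] these are $\{k-p,\dots,k+p\}$ and $\{k-q,\dots,k+q\}$. The overlap matrix $\mathbf G$ has entries $G_{ji}=\langle\psi_j|\phi_i\rangle$ for $j\in J$, $i\in I$, and the overlap distance is

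$$D=-\frac1{2P}\ln\det\mathbf G^\dagger\mathbf G .$$

The central result of [1] is that, for generic $\mathbf H_0$, the distance $D$ agrees to second order in $\epsilon$ with

$$D_2=\frac{\epsilon^2}{2P}\sum_{i\in I}\sum_{j\notin J}\left(\frac{V_{ij}}{\lambda_j-\lambda_i}\right)^2,\qquad V_{ij}=\langle\phi_j|\mathbf V|\phi_i\rangle. \tag{1}$$

The derivation in [1,2] inserts the second order Rayleigh–Schrödinger expansion of each $|\psi_j\rangle$ into $\mathbf G^\dagger\mathbf G$. Small denominators from pairs of levels inside $J$ appear along the way and then cancel. The calculation can be shortened by passing to the labels outside $J$, as in [3, Sec. 7] and in work on the orthogonality catastrophe [4, Sec. 3]. One must then still find the overlaps to leading order. The usual tools are the differentiation of eigenvectors or of contour integrals for spectral projectors [5], or the iteration of an implicit equation for the overlaps [6]. Related expansions for the chordal distance are in [7, App. B] and, for spaces of unequal dimensions, in [8].

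The proof below omits this stage. We write $\mathbf 1-\mathbf G^\dagger\mathbf G$ exactly as $\epsilon^2$ times an explicit function of $\mathbf H_1$, and obtain (1) by evaluating that function at $\mathbf H_0$. The ingredients are classical, and our contribution is their combination. Besides the passage to the complement, they are the residual equation behind the $\sin\Theta$ theorem of Davis and Kahan [9], and Löwner's proof of the finite dimensional Birman–Solomyak inequality (see [10, Sec. 4]). The closest relative of our Eq. (2) is the exact formula of Lyu and Wang [6, Thm. 3.1]. We prove these ingredients where they are used. The only perturbation result we quote is Weyl's inequality, $|\mu_j-\lambda_j|\le\epsilon\|\mathbf V\|$. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

We begin with the exact identity. Let $W\subset\mathbb R$ be a *window*, meaning a set that contains $\lambda_i$ for all $i\in I$ and contains $\mu_j$ exactly when $j\in J$. For $i\in I$, put

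$$f_i(u)=\begin{cases}0,&u\in W,\\ (u-\lambda_i)^{-1},&u\notin W.\end{cases}$$

Let $\mathbf X$ and $\mathbf Y$ be the $N\times P$ matrices with columns

$$|x_i\rangle=f_i(\mathbf H_0)\mathbf V|\phi_i\rangle,\qquad |y_i\rangle=f_i(\mathbf H_1)\mathbf V|\phi_i\rangle .$$

Applying $f_i(\mathbf H_1)$ to the equation $(\mathbf H_1-\lambda_i)|\phi_i\rangle=\epsilon\mathbf V|\phi_i\rangle$ gives

$$\sum_{j\notin J}|\psi_j\rangle\langle\psi_j|\phi_i\rangle=\epsilon|y_i\rangle. \tag{2}$$

The $|\phi_i\rangle$ are orthonormal and the $|\psi_j\rangle$ are complete, so

$$\mathbf G^\dagger\mathbf G=\mathbf 1-\epsilon^2\,\mathbf Y^\dagger\mathbf Y. \tag{3}$$

Next we replace $\mathbf Y$ by $\mathbf X$. Assume that

$$d:=\tfrac12\min_{j\notin J,\ \ell\in J}|\lambda_j-\lambda_\ell|>0,\qquad \eta:=\frac{\epsilon\|\mathbf V\|_F}{d}\le\frac12. \tag{4}$$

By Weyl's inequality, the levels of either matrix with labels in $J$ lie within $d/2$ of the set $\{\lambda_\ell:\ell\in J\}$, and all other levels are at least $3d/2$ away from it. We can therefore take $W$ to be the $d$-neighbourhood of this set. Then $|f_i|\le1/d$, and the definitions give

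$$\epsilon^2\|\mathbf X\|_F^2=2PD_2,\qquad \epsilon\|\mathbf X\|_F\le\eta,\qquad\epsilon\|\mathbf Y\|_F\le\eta. \tag{5}$$

Any two levels $u,v$ of either matrix satisfy $|f_i(u)-f_i(v)|\le|u-v|/d^2$. Indeed, if both or neither lie in $W$, the left side equals $|u-v|\,|f_i(u)f_i(v)|$. Otherwise it is at most $1/d$, while $|u-v|\ge d$. Now, for every function $f$,

$$\langle\psi_j|f(\mathbf H_1)-f(\mathbf H_0)|\phi_\ell\rangle=\big(f(\mu_j)-f(\lambda_\ell)\big)\langle\psi_j|\phi_\ell\rangle .$$

Comparing $f=f_i$ with $f(u)=u$, entry by entry, we get $\|f_i(\mathbf H_1)-f_i(\mathbf H_0)\|_F\le\epsilon\|\mathbf V\|_F/d^2=\eta/d$. Hence $\|y_i-x_i\|\le(\eta/d)\|\mathbf V\phi_i\|$, and summing squares gives

$$\epsilon\|\mathbf Y-\mathbf X\|_F\le\eta^2. \tag{6}$$

Finally we take the logarithm in (3). The eigenvalues $t$ of $\epsilon^2\mathbf Y^\dagger\mathbf Y$ are nonnegative and add up to $\epsilon^2\|\mathbf Y\|_F^2\le\eta^2\le1/4$. Each satisfies $0\le-\ln(1-t)-t\le t^2$, so $2PD$ is within $\eta^4$ of $\epsilon^2\|\mathbf Y\|_F^2$. By (5) and (6), the latter is within $2\eta^3$ of $2PD_2$. This proves the central result of [1], in the following quantitative form.

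**Theorem.** *For any real symmetric $\mathbf H_0,\mathbf V$ and any label sets $I\subset J$ satisfying (4),*

$$\left|\,D-\frac{\epsilon^2}{2P}\sum_{i\in I}\sum_{j\notin J}\left(\frac{V_{ij}}{\lambda_j-\lambda_i}\right)^2\right|\le\frac{3}{2P}\left(\frac{\epsilon\|\mathbf V\|_F}{d}\right)^3. \tag{7}$$

*In particular, $D=D_2+O(\epsilon^3)$ as $\epsilon\to0$ whenever $d>0$.*

The condition $d>0$ holds whenever $\mathbf H_0$ has simple spectrum, which is the setting of [1]. It also allows arbitrary degeneracies inside $J$ and outside $J$, because the corresponding denominators never enter the proof.

The proof of the theorem is complete at this point. In the rest of this note we apply the same argument to the two random models of [1].

*Eigenspace stability for large GOE matrices.* Let $\mathbf H_0$ and $\mathbf V$ be independent GOE matrices, with entries of variance $(1+\delta_{ij})/N$. Fix $-2\le a<b\le2$ and a margin $\delta>0$. The labels are now selected by energy:

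$$I=\{i:\lambda_i\in[a,b]\},\qquad J=\{j:\mu_j\in W\},\qquad W=[a-\delta,b+\delta].$$

Level spacings vanish as $N$ grows, so the derivation of [2] was restricted to $\epsilon\ll N^{-1/2}$. The wider regime $\epsilon\ll1$ was treated in [3], by computing the limiting overlaps under free addition. We can reach it directly from (3), whose proof used neither (4) nor the inclusion $I\subset J$. We need two standard facts [11], both in probability as $N\to\infty$. The norm of a GOE matrix tends to $2$, and its empirical spectral measure converges weakly to $\rho(\lambda)\,d\lambda$, where $\rho(\lambda)=\sqrt{(4-\lambda^2)_+}/2\pi$.

We first bound $\|\mathbf Y\|$, following [9]. Let $\mathbf U$ have columns $|\phi_i\rangle$, $i\in I$, let $\boldsymbol\Lambda=\mathrm{diag}(\lambda_i)_{i\in I}$, and let $\boldsymbol\Pi$ project on the $|\psi_j\rangle$ with $j\notin J$. By definition, $\mathbf Y=\boldsymbol\Pi\mathbf Y$ and $\mathbf H_1\mathbf Y-\mathbf Y\boldsymbol\Lambda=\boldsymbol\Pi\mathbf V\mathbf U$. Writing $[a,b]=[c-r,c+r]$, we find

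$$(r+\delta)\|\mathbf Y\|\le\|(\mathbf H_1-c)\mathbf Y\|\le r\|\mathbf Y\|+\|\mathbf V\| ,$$

so that $\|\mathbf Y\|\le\|\mathbf V\|/\delta$. If $\theta:=\epsilon\|\mathbf V\|/\delta<1$, then (3) and the inequalities $t\le-\ln(1-t)\le t/(1-t)$ give

$$\|\mathbf Y\|_F^2\le\frac{2PD}{\epsilon^2}\le\frac{\|\mathbf Y\|_F^2}{1-\theta^2}. \tag{8}$$

As before, it remains to replace $\mathbf H_1$ by $\mathbf H_0$. Let $m_N$ be the measure that puts mass $\langle\psi_j|\mathbf V|\phi_i\rangle^2/N$ at $(\lambda_i,\mu_j)$, for all $1\le i,j\le N$. Then

$$\frac{\|\mathbf Y\|_F^2}N=\int h\,dm_N,\qquad h(\lambda,\mu)=\frac{\mathbb 1_{\lambda\in[a,b]}\,\mathbb 1_{\mu\notin W}}{(\lambda-\mu)^2},$$

and the moments of $m_N$ are

$$\int\lambda^k\mu^\ell\,dm_N=\frac1N\mathrm{Tr}\big(\mathbf H_0^k\,\mathbf V\,\mathbf H_1^\ell\,\mathbf V\big).$$

Let $\epsilon=\epsilon_N$ be any deterministic sequence in $(0,1]$ tending to zero. With probability tending to one, $\|\mathbf H_0\|\le3$ and $\|\mathbf V\|\le3$. On this event $m_N$ is supported in $[-6,6]^2$, and $\|\mathbf H_1^\ell-\mathbf H_0^\ell\|=O(\epsilon)$ uniformly in $N$. The moment above is therefore

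$$\frac1N\sum_{i,j}\lambda_i^k\lambda_j^\ell\,V_{ij}^2+O(\epsilon).$$

Given $\mathbf H_0$, the matrix $(V_{ij})$ is again GOE, by orthogonal invariance. When $\|\mathbf H_0\|\le3$, the first term thus has conditional mean $N^{-2}\sum_{i,j}\lambda_i^k\lambda_j^\ell+O(1/N)$ and conditional variance $O(N^{-2})$. Every moment of $m_N$ therefore converges in probability to the corresponding moment of $\rho\otimes\rho$.

By polynomial approximation on $[-6,6]^2$, the same holds for the integral of any continuous function. It also holds for $h$. Indeed $h$ is bounded and is continuous off four lines, so it lies between continuous functions whose $\rho\otimes\rho$ integrals are arbitrarily close. Since $P/N\to\int_a^b\rho>0$ and $\theta\to0$ in probability, (8) yields

$$\frac{D}{\epsilon^2}\longrightarrow\frac1{2\int_a^b\rho(\lambda)\,d\lambda}\int_a^bd\lambda\int_{[-2,2]\setminus[a-\delta,b+\delta]}d\mu\,\frac{\rho(\lambda)\rho(\mu)}{(\lambda-\mu)^2} \tag{9}$$

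in probability. This is the GOE formula of [1], and it holds however slowly $\epsilon_N$ tends to zero. We do not treat the case $\delta=0$.

*Eigenspace stability for sample covariance matrices.* Now fix $N$ and $P\le Q<N$. Let $\mathbf H_0=\mathbf C$ be positive definite, with $\lambda_Q>\lambda_{Q+1}$. Let $\mathbf H_1=T^{-1}\sum_{t=1}^T|r_t\rangle\langle r_t|$, where the $|r_t\rangle$ are independent centred Gaussian vectors of covariance $\mathbf C$ and $T\ge N$. We apply the theorem with $I=\{1,\dots,P\}$, $J=\{1,\dots,Q\}$ and $\epsilon\mathbf V=\mathcal E:=\mathbf H_1-\mathbf C$.

In the eigenbasis of $\mathbf C$, one has $\mathbb E\,\mathcal E_{ij}^2=\lambda_i\lambda_j/T$ for $i\ne j$. Since $\mathcal E$ is an average of $T$ independent, identically distributed centred matrices with all moments finite, $\mathbb E\|\mathcal E\|_F^n=O(T^{-n/2})$ for every $n$. The event $B=\{\|\mathcal E\|_F>d/2\}$ therefore has probability $O(T^{-n})$ for every $n$. Outside $B$ the bound (7) applies, and its right side has mean $O(T^{-3/2})$. Clearly $\mathbb ED_2^2=O(1)$, and we check below that $\mathbb ED^2=O(T^2)$. By Cauchy–Schwarz, the contribution of $B$ to $\mathbb E|D-D_2|$ then decays faster than any power of $T$. We obtain the formula of [1], with an error term:

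$$\mathbb ED=\frac1{2TP}\sum_{i=1}^P\sum_{j=Q+1}^N\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}+O(T^{-3/2}). \tag{10}$$

To bound $\mathbb ED^2$, keep the $|\phi_i\rangle$ fixed and first draw the samples with covariance $\lambda_1\mathbf 1$. The top $Q$-dimensional eigenspace of $\mathbf H_1$ is then uniformly distributed. Hence $e^{-2PD}$ has the law of $\det(\mathbf Z_Q^\dagger\mathbf Z_Q)/\det(\mathbf Z^\dagger\mathbf Z)$, where $\mathbf Z$ is a standard Gaussian $N\times P$ matrix and $\mathbf Z_Q$ consists of its first $Q$ rows. By Gram–Schmidt, each determinant is a product of independent $\chi^2$ variables with at least one degree of freedom, so it has finite moments of order $\pm1/4$. By Cauchy–Schwarz, $e^{PD/4}$ has a finite mean $M$, which does not depend on $T$.

The true density of the sample is at most $A^T$ times this isotropic density, where $A=(\lambda_1^N/\det\mathbf C)^{1/2}$. Under the true law, therefore,

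$$\mathrm{Prob}(D>x)\le\min\big(1,\,MA^Te^{-Px/4}\big).$$

Integrating against $2x\,dx$ gives $\mathbb ED^2=O(T^2)$, which completes the proof of (10).

To conclude, the factor $\epsilon^2$ in the Allez–Bouchaud formula is already present in the exact identity (3). Its coefficient is then found by continuity alone: through a Lipschitz bound at fixed size, and through convergence of moments for large GOE matrices.
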